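# The Exact Distribution of the Optimal Rank in Random Semidefinite Programming and Its Implications for Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the semidefinite program of order $p$ with $m<N:=p(p+1)/2$ independent Gaussian constraints, in which the identity matrix is both primal and dual feasible, we determine the exact law of the trace-normalized solution. The optimal rank is distributed as follows: take the eigenvalues of one GOE matrix, add a uniform random point between each pair of them, and count the eigenvalues among the $m$ largest of all these points. As $p\to\infty$, the rank is one with high probability if $m\ll p^{1/3}$, has a limit law given by the Airy process if $m/p^{1/3}$ has a positive limit, and is asymptotic to $0.932\ldots m^{3/5}p^{-1/5}$ if $p^{1/3}\ll m\ll p^2$. If $m/N$ has a limit in $(0,1)$, the rank has Gaussian fluctuations of size $\sqrt{\log p}$ around an explicit value, and strict complementarity holds with a relative margin of exact order $1/p$.

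*Key words:* semidefinite programming; optimal rank; strict complementarity; strong regularity; Gaussian orthogonal ensemble.

*MSC2020 Subject Classification:* Primary: 90C22, 60B20; Secondary: 90C31, 60D05

## 1. Introduction

We study the pair of semidefinite programs

$$
(P)\quad \begin{array}{ll}\min & \operatorname{Tr}X\\ \text{s.t.} & \langle A_k,X\rangle=\operatorname{Tr}A_k,\ k=1,\dots,m,\\ & X\succeq0,\end{array}
\qquad
(D)\quad \begin{array}{ll}\max & \sum_k\eta_k\operatorname{Tr}A_k\\ \text{s.t.} & S=I-\sum_k\eta_kA_k\succeq 0.\end{array}
$$

Here $A_1,\dots,A_m$ are linearly independent elements of $\mathcal S^p$, the space of real symmetric $p\times p$ matrices with the Frobenius inner product. Throughout, $p\ge2$, $N:=p(p+1)/2$, $1\le m\le N-1$, and $d:=N-m$. Let $L:=\{A_1,\dots,A_m\}^\perp$. The Karush-Kuhn-Tucker (KKT) system is

$$
X-I\in L,\qquad S-I\in L^\perp,\qquad X\succeq0,\quad S\succeq0,\quad \langle X,S\rangle=0. \tag{1}
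$$

Both programs are strictly feasible, so the solution set of (1) is nonempty and convex.

Every semidefinite program with strictly feasible primal and dual can be written in the form (1). Indeed, its central path contains a pair with $X_0S_0=I$, and a congruence, which preserves ranks, carries this pair to $(I,I)$. Such programs are thus parameterized by the subspace $L$, and we give $L$ the uniform distribution on the Grassmannian. Equivalently, the $A_k$ are independent matrices from the *Gaussian orthogonal ensemble* (GOE), that is, centered Gaussian vectors in $\mathcal S^p$ whose covariance is a fixed multiple of the identity. This is the semidefinite version of a model of Todd [21] for linear programming.

The stability theory of (1) is well developed. At locally optimal solutions of nonlinear semidefinite programs satisfying Robinson's constraint qualification, Sun [17] proved that strong regularity (Robinson [15]) is equivalent to the strong second order sufficient condition together with constraint nondegeneracy, and to the nonsingularity of Clarke's Jacobian. Strict complementarity is not needed for this. See Ma and Sun [10] for recent progress. Sun's conditions are stated in terms of the positive, zero, and negative eigenvalues of $X-S$, but the theory does not say how these eigenvalues are distributed.

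Alizadeh, Haeberly, and Overton [1] showed that generically $X-S$ is nonsingular and $r=\operatorname{rank}X$ satisfies

$$
\frac{r(r+1)}2\le m,\qquad \frac{(p-r)(p-r+1)}2\le N-m. \tag{2}
$$

See also Pataki [13]. These inequalities are the dimension counts behind Sun's two conditions for $(D)$. They leave a wide range for $r$, and the question of its distribution goes back to [1]. It is also natural to ask by what margin strict complementarity holds, since many local convergence results assume it (for example, Kang et al. [9]).

Nie et al. [11] studied the distribution of the rank experimentally. The closest earlier work is that of Amelunxen and Bürgisser [2]. They treat a model in which all the data are independent and Gaussian, so that an optimal solution exists only with probability equal to the $m$-th intrinsic volume of the semidefinite cone. They express the probability of each rank by an integral of Mehta type and leave its asymptotics open. Breiding et al. [5] studied the geometry of random spectrahedra. For optimization over correlation matrices with a GOE cost, Esfandiari and Hajiaghayi [7] recently found the rank scale $p^{2/5}$. Gaussian comparison and statistical dimension methods (Thrampoulidis et al. [19], Amelunxen et al. [3]) give leading order asymptotics for many random convex programs, but not exact laws.

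Our main result is that the model (1) is exactly solvable. Let $g_1>\dots>g_p$ be the eigenvalues of one GOE matrix $G$. Independently for each pair $i\le j$, choose a point $\xi_{ij}$ uniformly in $[g_j,g_i]$, so that $\xi_{ii}=g_i$. Let $\xi^{(m)}$ be the $m$-th largest of these $N$ points. We prove that, for all $p$ and $m$,

$$
\operatorname{rank}X\ \overset{\text{law}}{=}\ \#\{i: g_i\ge\xi^{(m)}\}. \tag{3}
$$

Moreover, up to normalization of the trace, $S$ has the law of the positive part of $\xi^{(m)}I-G$. From (3) we obtain the asymptotic rank for every growth rate of $m$. When $m/N$ has a limit in $(0,1)$, both inequalities in (2) have slack of order $p^2$, while the relative margin of strict complementarity is of order $1/p$. Large typical programs are therefore nearly degenerate in just the way that Sun's theorem tolerates.

Two ingredients come from [17]. The first is the matrix $U$ of divided differences that describes the Jacobian of the projector onto the semidefinite cone, whose entries we interpret as probabilities. The second is the shift of a block of eigenvalues by a multiple of a spectral projector, used in the proof of [17, Lemma 4.1], along which we integrate by parts. The change of variables in Section 3 follows the incidence manifold method of Shub and Smale [16].

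Section 2 computes the Jacobian determinant of the KKT mapping and its average. Section 3 proves the exact law. Section 4 derives the asymptotic results, and Section 5 lists some open questions.

## 2. Jacobian Properties

Let $\Pi$ be the metric projector onto the positive semidefinite cone. Write $Z_+:=\Pi(Z)$, $Z_-:=\Pi(-Z)$, and $Z^\circ:=Z-(\operatorname{Tr}Z/p)I$. For a nonzero $M\succeq0$, write $\widehat M:=M/\operatorname{Tr}M$. Let $P$ and $P^\perp$ be the orthogonal projectors onto $L$ and $L^\perp$. Through $X=Z_+$ and $S=Z_-$, the system (1) is equivalent to

$$
F(Z):=P^\perp(Z_+-I)-P(Z_--I)=0 .
$$

In Sections 2 and 3, the letter $c$ denotes positive constants that depend only on $p$ and $m$.

Let $\mathcal O$ be the set of nonsingular indefinite matrices in $\mathcal S^p$. Let $Z\in\mathcal O$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0>\lambda_{r+1}\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $q_1,\dots,q_p$. Put $\alpha:=\{1,\dots,r\}$ and $\gamma:=\{r+1,\dots,p\}$, and let $I_\alpha$ and $I_\gamma$ be the corresponding spectral projectors.

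The map $\Pi$ is smooth near $Z$. Its derivative $V$ is diagonal in the orthonormal basis $\{E_{ij}\}_{i\le j}$ of $\mathcal S^p$ obtained by normalizing $q_iq_j^T+q_jq_i^T$, with eigenvalues

$$
U_{ij}=\begin{cases}1,& i,j\in\alpha,\\ \lambda_i/(\lambda_i-\lambda_j),& i\in\alpha,\ j\in\gamma,\\ 0,& i,j\in\gamma\end{cases} \tag{4}
$$

(Sun and Sun [18], Sun [17, (16)]). Hence $\mathcal JF(Z)=P^\perp V+P(\mathrm{Id}-V)$. For a set $B$ of pairs $i\le j$, define

$$
w_B:=\prod_{(i,j)\in B}U_{ij}\prod_{(i,j)\notin B}(1-U_{ij}),\qquad e_m(Z):=\sum_{|B|=m}w_B .
$$

Thus $e_m(Z)$ is the probability of exactly $m$ successes in $N$ independent trials with success probabilities $U_{ij}$.

**Lemma 2.1** *Let the columns of the $N\times m$ matrix $Q$ be the coordinates, in the basis $\{E_{ij}\}$, of an orthonormal basis of $L^\perp$. Let $Q_B$ consist of the rows indexed by $B$. Then*

$$
\det\mathcal JF(Z)=\sum_{|B|=m}w_B(\det Q_B)^2 .
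$$

**Proof.** We have $\mathcal JF(Z)=(\mathrm{Id}-V)+QQ^T(2V-\mathrm{Id})$. Both sides of the asserted identity are polynomials in the $U_{ij}$, so we may treat these as variables and assume that $\mathrm{Id}-V$ is invertible. Sylvester's determinant identity and $Q^TQ=I_m$ give

$$
\det\mathcal JF(Z)=\det(\mathrm{Id}-V)\,\det\big(Q^TV(\mathrm{Id}-V)^{-1}Q\big).
$$

The Cauchy-Binet formula completes the proof. □

For any $Z\neq0$, put

$$
x:=\operatorname{Tr}Z_+,\quad y:=\operatorname{Tr}Z_-,\quad t:=\frac{x+y}{p},\quad u:=Z_+-tI,\quad v:=Z_--tI. \tag{5}
$$

Then $\langle u,v\rangle=0$. Every solution of (1) satisfies $\langle X-I,S-I\rangle=0$, that is, $\operatorname{Tr}X+\operatorname{Tr}S=p$. Therefore a positive multiple of $Z$ is a zero of $F$ if and only if $u\in L$ and $v\in L^\perp$, and that multiple is $Z/t$. If $Z\in\mathcal O$, then $u$ and $v$ are nonzero.

**Lemma 2.2** *Fix $Z\in\mathcal O$, and let $L$ be uniformly distributed among the $d$-dimensional subspaces with $u\in L$ and $v\in L^\perp$. Then*

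$$
\mathbb E\det\mathcal JF(Z)=\binom{N-2}{m-1}^{-1}\frac{t^2\big((p-r)x^2+ry^2\big)}{p\,\|u\|^2\|v\|^2}\;e_m(Z).
$$

**Proof.** Let $\bar u,\bar v$ be the unit vectors along $u,v$, and let $\mathcal H:=\{u,v\}^\perp$. Then $L^\perp$ is the sum of $\mathbb Rv$ and a uniformly distributed $(m-1)$-dimensional subspace of $\mathcal H$. Let $\zeta\in\bigwedge^{m-1}\mathcal H$ be a unit multivector representing this subspace, and let $E_B$ be the exterior product of the $E_{ij}$ with $(i,j)\in B$. Then $\det Q_B=\pm\langle E_B,\bar v\wedge\zeta\rangle$.

Invariance under sign changes and permutations of an orthonormal basis of $\mathcal H$ shows that $\mathbb E\,\zeta\otimes\zeta$ is $\binom{N-2}{m-1}^{-1}$ times the identity. So $\binom{N-2}{m-1}\mathbb E(\det Q_B)^2$ is the squared norm of the projection of $E_B$ onto $\bar v\wedge\bigwedge^{m-1}\mathcal H$.

Let a subscript $B$ denote restriction to the coordinates in $B$. The projection of $E_B$ onto the multiples of $\bar v$ has squared norm $\|\bar v_B\|^2$. Its projection onto the multiples of $\bar u\wedge\bar v$ has squared norm $\|\bar u_B\|^2\|\bar v_B\|^2-\langle\bar u_B,\bar v_B\rangle^2$. Subtracting gives

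$$
\binom{N-2}{m-1}\mathbb E(\det Q_B)^2=\frac{\|v_B\|^2\|u_{B^c}\|^2+\langle u_B,v_B\rangle^2}{\|u\|^2\|v\|^2}.
$$

The matrices $u$ and $v$ are combinations of the $E_{ii}$. If $w_B>0$, then $(i,i)\in B$ exactly when $i\in\alpha$. For such $B$ the numerator equals

$$
r(p-r)t^4+t^2(x-rt)^2=\frac{t^2}{p}\big((p-r)x^2+ry^2\big),
$$

which does not depend on $B$. Now apply Lemma 2.1. □

By Weyl's integration formula (Forrester [8, Chapter 1]), Lebesgue measure $dZ$ is a constant times the product of $\prod_{i<j}(\lambda_i-\lambda_j)\,d\lambda$ and Haar measure on the eigenvectors. Let $\Delta_\alpha$ and $\Delta_\gamma$ be the Vandermonde products within $\alpha$ and within $\gamma$. By (4),

$$
W_r(\lambda):=e_m(Z)\prod_{i<j}(\lambda_i-\lambda_j)=\Delta_\alpha\Delta_\gamma\sum_{B}\ \prod_{(i,j)\in B}\lambda_i\prod_{(i,j)\in(\alpha\times\gamma)\setminus B}|\lambda_j| , \tag{6}
$$

where the sum runs over $B\subseteq\alpha\times\gamma$ with $|B|=m-r(r+1)/2$. This homogeneous part of the Vandermonde determinant also underlies the integrals of Amelunxen and Bürgisser [2].

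**Lemma 2.3** *There is a measure $\nu$ on pairs of trace one matrices such that, in the coordinates $Z=x\widehat X-y\widehat S$ on $\mathcal O$ given by $Z_+=x\widehat X$ and $Z_-=y\widehat S$,*

$$
e_m(Z)\,dZ=x^{m-1}y^{d-1}\,dx\,dy\,d\nu(\widehat X,\widehat S).
$$

**Proof.** By (6), $W_r$ is homogeneous of degree $m-r$ in the $r$ positive eigenvalues and of degree $d-(p-r)$ in the $p-r$ negative ones. Use polar coordinates in each group, with the trace as radius. □

## 3. The Law of the KKT Point

From now on, $L$ is uniformly distributed on the Grassmannian.

**Proposition 3.1** *Almost surely, $F$ has exactly one zero $Z^*=X^*-S^*$, this zero lies in $\mathcal O$, and $\mathcal JF(Z^*)$ is nonsingular. For every Borel function $f\ge0$,*

$$
\mathbb Ef(\widehat X^*,\widehat S^*)=c\int_{\{Z\in\mathcal O:\ 1\le t\le2\}}f(\widehat Z_+,\widehat Z_-)\,\frac{(p-r)x^2+ry^2}{\|u\|^{m+1}\|v\|^{d+1}}\;e_m(Z)\,dZ. \tag{7}
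$$

**Proof.** Almost surely $I$ lies in neither $L$ nor $L^\perp$. Then every zero of $F$ is indefinite and has $u,v\neq0$. For a given $Z$ with $u,v\ne0$, the subspaces with $u\in L$ and $v\in L^\perp$ form a Grassmannian of dimension $(m-1)(d-1)$. The singular matrices with $t=1$ form a semialgebraic set of dimension $N-2$, and $N-2+(m-1)(d-1)<md$. Hence almost surely all zeros lie in $\mathcal O$.

Let $\mathcal M$ be the manifold of pairs $(Z,L)$ with $Z\in\mathcal O$, $u\in L$, and $v\in L^\perp$. It has dimension $md+1$. We give it the product of $dZ$ and the invariant volume of the fibers, and we compute the Jacobian of $(Z,L)\mapsto(t,L)$.

Tangent vectors to the Grassmannian at $L$ are linear maps $\Gamma:L\to L^\perp$. For a variation $H$ of $Z$ and a variation $\tau$ of $t$, put

$$
\dot u:=VH-\tau I,\qquad \dot v:=(V-\mathrm{Id})H-\tau I .
$$

The pair $(H,\Gamma)$ is tangent to $\mathcal M$ if and only if

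$$
\Gamma u=P^\perp\dot u\quad\text{and}\quad \Gamma^*v=-P\dot v,\qquad\text{with }\ \tau=\dot t(H):=\langle I_\alpha-I_\gamma,H\rangle/p.
$$

These equations determine $\Gamma$ except for its block from $L\cap u^\perp$ to $L^\perp\cap v^\perp$, and that block is the tangent space of the fiber. Let $P'$ be the projector onto $L\cap u^\perp$. The Jacobian is therefore $\|u\|^{-m}\|v\|^{-(d-1)}D$, where $D$ is the absolute determinant of

$$
H\mapsto(\dot t(H),\,P^\perp\dot u,\,P'\dot v),\qquad \tau=\dot t(H).
$$

To find $D$, let $\tau$ vary independently of $H$. The map $(H,\tau)\mapsto(\tau,P^\perp\dot u,P\dot v)$ has absolute determinant $\det\mathcal JF(Z)$. Replace the coordinate of $P\dot v$ along $u$ by $\langle u,\dot v\rangle+\langle v,\dot u\rangle$. Since $\langle v,\dot u\rangle$ is a function of $P^\perp\dot u$, this multiplies the determinant by $\|u\|$. From $Vv=-tI_\alpha$, $(\mathrm{Id}-V)u=-tI_\gamma$, and $\operatorname{Tr}(u+v)=-pt$, we get

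$$
\langle u,\dot v\rangle+\langle v,\dot u\rangle=pt\,\big(\tau-\dot t(H)\big).
$$

Consequently $\|u\|\det\mathcal JF(Z)=ptD$, and the Jacobian equals

$$
\frac{\det\mathcal JF(Z)}{pt\,\|u\|^{m-1}\|v\|^{d-1}}. \tag{8}
$$

By Sard's theorem and scale invariance, for almost every $L$ all zeros of $F$ have a nonsingular Jacobian and so are isolated. The zero set is nonempty and convex, hence it is a single point.

Finally, apply the area formula to the function $t^{-1}\mathbf 1_{[1,2]}(t)f(\widehat Z_+,\widehat Z_-)$ on $\mathcal M$. Integrating (8) over the fibers by Lemma 2.2 gives (7). □

In particular, $F$ is almost surely a local diffeomorphism at $Z^*$, so the KKT point is strongly regular and strictly complementary. The next theorem replaces (7) by a Gaussian integral.

**Theorem 3.1** *The pair $(\widehat X^*,\widehat S^*)$ has the law of $(\widehat Z_+,\widehat Z_-)$, where $Z$ is a random element of $\mathcal O$ with density*

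$$
c\,\langle I_\alpha,Z^\circ\rangle\,\exp\big(-\tfrac12\|Z^\circ\|^2\big)\,e_m(Z). \tag{9}
$$

**Proof.** Use the coordinates of Lemma 2.3, and put $a:=\|\widehat X^\circ\|^2$ and $b:=\|\widehat S^\circ\|^2$. Since $\langle\widehat X^\circ,\widehat S^\circ\rangle=-1/p$, we have

$$
\|u\|^2=ax^2+\frac{y^2}p,\qquad \|v\|^2=by^2+\frac{x^2}p,\qquad \|Z^\circ\|^2=ax^2+by^2+\frac{2xy}p .
$$

In (7), the integrand with respect to $dx\,dy$ is homogeneous of degree $-2$. Substituting $y=zx$ shows that the law of $(\widehat X^*,\widehat S^*)$ has, with respect to $\nu$, the density

$$
c\int_0^\infty\big((p-r)z^{-2}+r\big)\Big(a+\frac{z^2}p\Big)^{-\frac{m+1}2}\Big(b+\frac{z^{-2}}p\Big)^{-\frac{d+1}2}dz. \tag{10}
$$

Introduce new integration variables, again called $x$ and $y$, through

$$
k^{-\frac{m+1}2}=c\int_0^\infty x^m e^{-kx^2/2}\,dx,\qquad k^{-\frac{d+1}2}=c\int_0^\infty y^d e^{-ky^2/2}\,dy .
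$$

The integral in $z$ is then given by the classical formula

$$
\int_0^\infty\exp\Big(-\frac{x^2z^2+y^2z^{-2}}{2p}\Big)dz=\sqrt{\frac{\pi p}2}\;\frac{e^{-xy/p}}{x}.
$$

With the additional factor $z^{-2}$, the denominator $x$ becomes $y$, as the substitution $z\mapsto1/z$ shows. So (10) equals

$$
c\int_0^\infty\!\!\int_0^\infty\big((p-r)x+ry\big)\exp\Big(-\frac{ax^2+by^2+2xy/p}{2}\Big)x^{m-1}y^{d-1}\,dx\,dy .
$$

Since $(p-r)x+ry=p\langle I_\alpha,Z^\circ\rangle$, Lemma 2.3 identifies this with the image of (9). □

Let $G$, $g_i$, $\xi_{ij}$, and $\xi^{(m)}$ be as in Section 1. Almost surely the $N$ points $\xi_{ij}$ are distinct. Their connection with the Jacobian is that, for every level $s$ that is not an eigenvalue of $G$,

$$
\mathbb P(\xi_{ij}>s\mid G)=U_{ij}(G-sI). \tag{11}
$$

Here $U_{ij}(G-sI)$ is given by (4), where $\alpha$ or $\gamma$ may be empty. Write $r^*:=\operatorname{rank}X^*$. We can now prove the main result.

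**Theorem 3.2** *For all $p\ge2$ and $1\le m\le N-1$, the following hold.*

(a) *$\widehat S^*$ has the law of $(\xi^{(m)}I-G)_+$ divided by its trace.*

(b) *$\widehat X^*$ has the law of $(G-\xi^{(m+1)}I)_+$ divided by its trace.*

(c) *$r^*$ has the law of $R:=\#\{i:g_i\ge\xi^{(m)}\}$.*

**Proof.** The statements do not depend on the scale of $G$, so let $G$ have unit covariance. Both laws in (a) are invariant under orthogonal conjugation. It therefore suffices to show that the negative eigenvalues of $G-\xi^{(m)}I$ have the same law as those of the matrix $Z$ in Theorem 3.1.

For $\lambda\in\mathbb R^p$, let $\lambda^\circ$ be $\lambda$ with its mean subtracted from each entry, and put $\phi(\lambda):=\exp(-\|\lambda^\circ\|^2/2)$. Fix $r\in\{1,\dots,p-1\}$ and let $\partial:=\sum_{i\le r}\partial/\partial\lambda_i$. Then $\partial\phi=-\langle I_\alpha,Z^\circ\rangle\phi$. By (6) and (9), on the event that $Z$ has $r$ positive eigenvalues, its ordered eigenvalues have density $-c\,(\partial\phi)W_r$, with $c$ independent of $r$.

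Integrate by parts along the lines on which all positive eigenvalues are shifted by the same amount. Each such line begins at $\lambda_r=0$, and $\phi$ decays along it. The negative eigenvalues are constant on the line. Hence they have the same distribution under $-(\partial\phi)W_r\,d\lambda$ as under the sum of the two measures

$$
\phi\,\partial W_r\,d\lambda\ \ \text{ on }\{\lambda_r>0>\lambda_{r+1}\},\qquad \phi\,W_r\prod_{i\ne r}d\lambda_i\ \ \text{ on }\{\lambda_r=0>\lambda_{r+1}\}. \tag{12}
$$

Since $\partial\Delta_\alpha=0$, the operator $\partial$ multiplies the term of (6) indexed by $B$ by $\sum_{(i,j)\in B}1/\lambda_i$.

We claim that, up to a constant independent of $r$, the sum in (12) is the law of $\lambda:=(g_i-\xi^{(m)})_i$ on the event $\{R=r\}$. Note that $1\le R\le p-1$, because $\xi^{(1)}=g_1$ and $\xi^{(N)}=g_p$. The vector $g$ has density $c\exp(-\|g\|^2/2)\prod_{i<j}(g_i-g_j)$. There are two cases.

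First, suppose that $\xi^{(m)}=\xi_{ij}$ with $i<j$. Then $i\in\alpha$ and $j\in\gamma$. Fix $B\subseteq\alpha\times\gamma$ containing $(i,j)$. Given $g$, consider the event that $\xi_{ij}\in ds$ and that $B$ is the set of pairs in $\alpha\times\gamma$ whose points are at least $s$. By (11), with $\lambda_k=g_k-s$, its probability is

$$
\frac{ds}{\lambda_i-\lambda_j}\prod_{B\setminus\{(i,j)\}}U_{kl}\prod_{(\alpha\times\gamma)\setminus B}(1-U_{kl})
=\frac{ds}{\lambda_i}\prod_{B}U_{kl}\prod_{(\alpha\times\gamma)\setminus B}(1-U_{kl}).
$$

The point $s$ is the $m$-th largest exactly when $|B|=m-r(r+1)/2$. Summing over such $B$ and over $(i,j)\in B$, and multiplying by the Vandermonde product, gives $\partial W_r(\lambda)\,ds$. Now change variables from $(g,s)$ to $(\lambda,s)$ and use

$$
\int_{\mathbb R}\exp\Big(-\frac12\sum_k(\lambda_k+s)^2\Big)ds=\sqrt{2\pi/p}\;\phi(\lambda). \tag{13}
$$

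This yields the first measure in (12).

Second, suppose that $\xi^{(m)}=g_r$. Given $g$, this has the probability that exactly $m$ points are at least $g_r$. By (11), that probability times the Vandermonde product is $W_r(\lambda)$ at $\lambda_r=0$. Change variables from $g$ to $((\lambda_i)_{i\ne r},s)$ with $s=g_r$, and use (13) again. This yields the second measure in (12), with the same constant.

The claim follows. The two laws of the negative eigenvalues are thus proportional, and both are probability measures, so they are equal. This proves (a). Since $r^*=p-\operatorname{rank}S^*$, it also proves (c).

Replacing $L$ by $L^\perp$ exchanges $X^*$ with $S^*$ and $m$ with $N-m$. Replacing $G$ by $-G$ reverses the order of the points. So (b) follows from (a). □

Parts (a) and (b) describe the two marginal laws. The joint law is given by Theorem 3.1.

**Corollary 3.1** *For $1\le k\le p$,*

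$$
\mathbb P(r^*\ge k)=\mathbb P\Big(\frac{k(k+1)}2+\sum_{i<k<j}\beta_{ij}\le m\Big),
$$

*where, given $G$, the $\beta_{ij}$ are independent Bernoulli variables with means $(g_i-g_k)/(g_i-g_j)$. In particular, $r^*$ is stochastically increasing in $m$.*

**Proof.** We have $R\ge k$ if and only if at most $m$ points are at least $g_k$. The points with $i\le j\le k$ always are. The only others that can be, almost surely, are those with $i<k<j$. □

The same law governs eigenvalue optimization.

**Corollary 3.2** *Let $G_1,\dots,G_m$ be the traceless parts of independent GOE matrices, and let $M(z):=G_1+\sum_{k=2}^mz_kG_k$. Almost surely $\lambda_{\max}(M(z))$ has a unique minimizer, and the multiplicity of the largest eigenvalue there has the law of $R$.*

**Proof.** The vector $(\operatorname{Tr}A_k)_k$ is independent of the $A_k^\circ$. Replace the $A_k$ by orthogonal combinations, chosen as a function of this vector, so that it becomes $(\beta,0,\dots,0)$ with $\beta>0$. This changes neither $L$ nor the law of the $A_k^\circ$, which we take as the $G_k$.

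Since $\eta=0$ is strictly feasible in $(D)$, we have $\eta_1>0$ at the optimum. With $z_k=\eta_k/\eta_1$, the problem $(D)$ is to maximize $\eta_1$ subject to $\eta_1(\lambda_{\max}(M(z))+\beta/p)\le1$. Here $\lambda_{\max}(M(z))\ge0$ because $M(z)$ is traceless. So the solutions of $(D)$ correspond to the minimizers $z$, and $S^*=\eta_1(\lambda_{\max}(M(z))I-M(z))$. □

## 4. Rank and Strict Complementarity in High Dimension

In this section $p\to\infty$ and $m=m(p)$. The constants $c$ and $C$ do not depend on $p$. We write $\Rightarrow$ for convergence in law, and $o_P$ and $O_P$ for orders in probability.

Normalize $G$ to have covariance $(2/p)\,\mathrm{Id}$. By Wigner's theorem, its spectral distribution converges to the semicircle density $\rho(s)=\sqrt{4-s^2}/(2\pi)$ on $[-2,2]$. For $s=2\cos\varphi$ with $\varphi\in[0,\pi]$, define

$$
\mu(s):=\int_s^2\rho=\frac{2\varphi-\sin2\varphi}{2\pi},\qquad
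\Theta(s):=\int_s^2\frac{(4-z^2)^{3/2}}{6\pi}\,dz=\frac{12\varphi-8\sin2\varphi+\sin4\varphi}{12\pi}. \tag{14}
$$

Set $\mu=0$ above $2$ and $\mu=1$ below $-2$. Differentiation in $s$ shows that $\Theta(s)=\int z(z-s)_+\rho(z)\,dz$. Let

$$
n(s):=\#\{i:g_i>s\},\qquad \Xi(s):=\#\{(i,j):i\le j,\ \xi_{ij}>s\}.
$$

Then $\xi^{(m)}>s$ if and only if $\Xi(s)\ge m$. The next lemma collects the known facts about the GOE that we use.

**Lemma 4.1** *The following hold.*

(a) (Timushev et al. [20]) $\sup_s|\mathbb E\,n(s)-p\mu(s)|\le C$.

(b) (Davidson and Szarek [6]) $\mathbb P(g_1>2+z)\le e^{-pz^2/4}$ *for* $z>0$.

(c) (O'Rourke [12]) *If $s_p$ converges to a point of $(-2,2)$, then $\pi(n(s_p)-p\mu(s_p))/\sqrt{\log p}\Rightarrow\mathcal N(0,1)$. If $k\to\infty$ and $k/p\to0$, then $(2-g_k)/(3\pi k/2p)^{2/3}\to1$ in probability.*

(d) (Ramírez et al. [14], Forrester [8, Chapter 7]) *The sequence $(p^{2/3}(g_i-2))_{i\ge1}$ converges in finite dimensional distributions to the points $a_1>a_2>\cdots$ of the $\mathrm{Airy}_1$ process. Each vector $(a_1,\dots,a_k)$ has a density, and $a_k\to-\infty$ almost surely.*

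(e) (Valkó and Virág [22]) *If $s_p$ converges to a point of $(-2,2)$, then the point process $\{p(g_i-s_p)\}$ converges to a multiple of the $\mathrm{Sine}_1$ process, which is almost surely unbounded in both directions.*

The first assertion of (c) is stated in [12] for individual eigenvalues. The form above follows from $\{n(s)\ge k\}=\{g_k>s\}$.

We also use Stein's identities (Bellec and Zhang [4]). For a Lipschitz map $\psi:\mathcal S^p\to\mathcal S^p$, put $Y:=\frac p2\langle G,\psi(G)\rangle$. Then

$$
\mathbb EY=\mathbb E\operatorname{div}\psi(G),\qquad
\mathbb E\big(Y-\operatorname{div}\psi(G)\big)^2=\frac p2\,\mathbb E\|\psi(G)\|^2+\mathbb E\operatorname{tr}\big(\mathcal J\psi(G)^2\big). \tag{15}
$$

**Lemma 4.2** *The count $\Xi$ has the following properties.*

(a) *Uniformly for $s$ in a compact subset of $(-2,2)$, we have $\mathbb E(\Xi(s)-N\Theta(s))^2\le Cp^2$.*

(b) *Suppose that $m\ge cp^{1/3}$, $s=s_p\to2$, and $(2-s)_+=O((m/p^2)^{2/5})$. Then*

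$$
\Xi(s)=(1+o_P(1))\,p\sum_i(g_i-s)_++o_P(m).
$$

**Proof.** Take $\psi(G)=\Pi(G-sI)$, so that $Y=\frac p2\sum_ig_i(g_i-s)_+$. By (11), given $G$, the variable $\Xi(s)$ has mean $\sum U_{ij}=\operatorname{div}\psi(G)$ and variance $\sum U_{ij}-\sum U_{ij}^2$. Adding the expectation of this variance to (15) gives

$$
\mathbb E(\Xi(s)-Y)^2=\frac p2\,\mathbb E\sum_i(g_i-s)_+^2+\mathbb EY,\qquad
\mathbb EY=\frac p2\int_s^\infty(2z-s)\,\mathbb E\,n(z)\,dz. \tag{16}
$$

For (a), parts (a) and (b) of Lemma 4.1 give $\mathbb EY=\frac{p^2}2\Theta(s)+O(p)=N\Theta(s)+O(p)$. Hence $\mathbb E(\Xi(s)-Y)^2=O(p^2)$. The Gaussian Poincaré inequality gives

$$
\operatorname{Var}Y\le\frac p2\,\mathbb E\sum_{g_i>s}(2g_i-s)^2=O(p^2).
$$

These three estimates prove (a).

For (b), we have $s\ge0$ for large $p$, and then (16) gives $\mathbb E(\Xi(s)-Y)^2\le2\,\mathbb EY$. Put $w:=(2-s)_+$. In the integral in (16), use Lemma 4.1(a) for $z\le2+p^{-2/5}$, and use $\mathbb E\,n(z)\le pe^{-p(z-2)^2/4}$ beyond that point. We obtain

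$$
\mathbb EY\le C\big(p^2w^{5/2}+pw+p^{3/5}\big)=O(m+p^{3/5})=o(m^2).
$$

Thus $\Xi(s)=Y+o_P(m)$. Since $s\to2$ and $g_1\to2$ in probability, $Y=(1+o_P(1))\,p\sum_i(g_i-s)_+$. □

Exchanging $L$ and $L^\perp$ replaces $(m,r^*)$ by $(N-m,p-r^*)$. With this symmetry, and along subsequences, the next theorem covers every growth rate of $m$.

**Theorem 4.1** *Let $\tau=\tau_p\in(-2,2)$ be defined by $\Theta(\tau)=m/N$.*

(a) *If $m/N$ converges to a point of $(0,1)$, then*

$$
\frac{\pi\,\big(r^*-p\mu(\tau)\big)}{\sqrt{\log p}}\Rightarrow\mathcal N(0,1).
$$

(b) *If $m/p^{1/3}\to\infty$ and $m/N\to0$, then, in probability,*

$$
\frac{r^*}{m^{3/5}p^{-1/5}}\to\kappa:=\Big(\frac52\Big)^{3/5}\Big(\frac2{3\pi}\Big)^{2/5}=0.932\ldots
$$

(c) *If $m/p^{1/3}\to\ell\in(0,\infty)$, then for each $k\ge1$,*

$$
\mathbb P(r^*\ge k)\to\mathbb P\Big(\sum_{i<k}(a_i-a_k)<\ell\Big).
$$

(d) *If $m/p^{1/3}\to0$, then $\mathbb P(r^*=1)\to1$.*

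**Proof.** By Theorem 3.2, we may replace $r^*$ by $R$.

(a) The derivative of $\Theta$ is bounded away from zero near $\tau$. For $h\ge1$, apply Lemma 4.2(a) and Chebyshev's inequality at the levels $\tau\pm h/p$. This gives

$$
\limsup_{p\to\infty}\mathbb P\big(\xi^{(m)}\notin(\tau-h/p,\ \tau+h/p]\big)\le C/h^2. \tag{17}
$$

When $\xi^{(m)}$ lies in this window, both $R$ and $n(\tau)$ lie between $n(\tau+h/p)$ and $n(\tau-h/p)$. By Lemma 4.1(a), the difference of these two counts has expectation at most $C(h+1)$. Hence $R-n(\tau)=O_P(1)$, and Lemma 4.1(c) gives the assertion.

(b) Put $\bar k:=\kappa m^{3/5}p^{-1/5}$ and $w:=(3\pi\bar k/2p)^{2/3}$. Then $\bar k\to\infty$, $\bar k/p\to0$, and $\frac25p\bar kw=m$. By parts (c) and (d) of Lemma 4.1, in probability,

$$
\frac{2-g_1}{w}\to0,\qquad \frac{2-g_{\lceil q\bar k\rceil}}{w}\to q^{2/3}\quad\text{for each }q>0. \tag{18}
$$

Since the $g_i$ are ordered, it follows that for each $z>0$,

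$$
\frac1{\bar kw}\sum_i(g_i-2+zw)_+\to\int_0^\infty(z-q^{2/3})_+\,dq=\frac25z^{5/2}
$$

in probability. Lemma 4.2(b) now gives $\Xi(2-zw)/m\to z^{5/2}$. Hence $(2-\xi^{(m)})/w\to1$, and (18) gives $R/\bar k\to1$.

(c) Put $a_i^{(p)}:=p^{2/3}(g_i-2)$ and $\Psi_p(z):=\sum_i(a_i^{(p)}-z)_+$. By Lemma 4.1(d), the values and the Lipschitz constant of $\Psi_p$ on any compact interval are $O_P(1)$. By Lemma 4.2(b), for each fixed $z$,

$$
p^{-1/3}\,\Xi(2+zp^{-2/3})-\Psi_p(z)\to0
$$

in probability. Both terms are monotone in $z$, so the convergence is uniform on compact intervals. We may therefore substitute $z=a_k^{(p)}$ and obtain

$$
p^{-1/3}\,\Xi(g_k)\Rightarrow\sum_{i<k}(a_i-a_k).
$$

The limit has no atom at $\ell$, and $R\ge k$ if and only if $\Xi(g_k)<m$.

(d) By Corollary 3.1 and part (c), $\limsup\mathbb P(R\ge2)\le\mathbb P(a_1-a_2<\ell)$ for every $\ell>0$. Let $\ell\downarrow0$. □

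**Remark 4.1** *For $m/N=0.1$, part (a) gives $r^*/p\approx0.17$, whereas (2) allows all values from about $0.05$ to $0.32$. For $m=p$, part (b) gives the exponent $2/5$ found in [7] for a different model. The program $(P)$ is the semidefinite relaxation of minimizing $\|q\|^2$ subject to $q^TA_kq=\operatorname{Tr}A_k$ for all $k$. By uniqueness of $X^*$, this relaxation is exact precisely when $r^*=1$. So $p^{1/3}$ constraints is the threshold for exactness, and the probability of exactness in case (c) tends to $\mathbb P(a_1-a_2>\ell)$.*

For a nonzero $M\succeq0$, let $\operatorname{gap}(M)$ be its smallest positive eigenvalue divided by its average eigenvalue $\operatorname{Tr}M/p$. We measure strict complementarity by the smaller of $\operatorname{gap}(X^*)$ and $\operatorname{gap}(S^*)$.

**Theorem 4.2** *Suppose that $m/N\to\theta\in(0,1)$. Let $\Theta(\tau_\infty)=\theta$, and let $\chi$ be a random variable with density $\rho$.*

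(a) *The spectral distributions of $p\widehat X^*$ and $p\widehat S^*$ converge weakly, in probability, to the laws of*

$$
\frac{(\chi-\tau_\infty)_+}{\mathbb E(\chi-\tau_\infty)_+}\qquad\text{and}\qquad\frac{(\tau_\infty-\chi)_+}{\mathbb E(\tau_\infty-\chi)_+}.
$$

(b) *There is $c>0$ such that, with probability tending to one, both inequalities in (2) hold at $r=r^*$ with slack at least $cp^2$.*

(c) *For $M=X^*$ and for $M=S^*$,*

$$
\lim_{K\to\infty}\ \liminf_{p\to\infty}\ \mathbb P\Big(\frac1{Kp}\le\operatorname{gap}(M)\le\frac Kp\Big)=1 .
$$

**Proof.** By symmetry, it suffices to treat $S^*$ in (a) and (c). By (17), $\xi^{(m)}\to\tau_\infty$ in probability. So (a) follows from Theorem 3.2(a) and the semicircle law.

Positive fractions of the eigenvalues of $G$ lie in fixed compact intervals on either side of $\tau_\infty$. For pairs with one eigenvalue in each interval, $U_{ij}$ is bounded away from $0$ and $1$. Hence, with probability tending to one, for all $s$ in a fixed neighborhood of $\tau_\infty$,

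$$
\sum_{i\le j}U_{ij}(G-sI)\big(1-U_{ij}(G-sI)\big)\ge cp^2. \tag{19}
$$

Similarly, with probability tending to one, at least $cp^2$ of the points $\xi_{ij}$ belonging to such pairs lie above this neighborhood, and at least $cp^2$ lie below it. The slack in the first inequality of (2) is the number of points $\xi_{ij}\ge\xi^{(m)}$ with $i\le R<j$. The slack in the second is the number of points $\xi_{ij}<\xi^{(m)}$ with $i\le R<j$. This proves (b).

For (c), put $\delta:=\xi^{(m)}-g_{R+1}$. By Theorem 3.2(a), $\operatorname{gap}(S^*)$ has the law of $\delta$ divided by a variable that converges in probability to $\mathbb E(\tau_\infty-\chi)_+>0$. By (17) and Lemma 4.1(e), $p\delta=O_P(1)$. It remains to bound $\mathbb P(p\delta\le\varepsilon)$.

Fix $h\ge1$ and $\varepsilon\in(0,1)$. Cover the window in (17) by consecutive deterministic intervals $J=(s,s']$ of length $\varepsilon/p$. Their number is bounded in $p$. For one such interval, take $\psi(G)=\Pi(G-sI)-\Pi(G-s'I)$. Then $0\preceq\psi(G)\preceq(\varepsilon/p)I$. By (11), the eigenvalues of $\mathcal J\psi(G)$ are the probabilities $\mathbb P(\xi_{ij}\in J\mid G)$. Thus

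$$
D_J:=\mathbb E\big(\Xi(s)-\Xi(s')\mid G\big)=\operatorname{div}\psi(G),\qquad \operatorname{tr}\big(\mathcal J\psi(G)^2\big)\le D_J .
$$

In (15) we have $|Y|\le\frac\varepsilon2\sum_i|g_i|$, so $\mathbb ED_J=O(p)$ and $\mathbb E(Y-D_J)^2=O(p)$. Hence, with probability tending to one, $D_J\le2\varepsilon p$ for all the intervals and (19) holds.

Condition on such a $G$. The event $\xi^{(m)}\in J$ means that $\Xi(s')<m\le\Xi(s)$. By Markov's inequality, and by the Berry-Esseen inequality with the variance bound (19),

$$
\begin{aligned}
\mathbb P(\xi^{(m)}\in J\mid G)&\le\mathbb P\big(\Xi(s)-\Xi(s')>\sqrt\varepsilon\,p\mid G\big)+\mathbb P\big(m-\sqrt\varepsilon\,p\le\Xi(s')<m\mid G\big)\\
&\le C\sqrt\varepsilon+C/p .
\end{aligned}
$$

Suppose that $\xi^{(m)}$ lies in the window and $p\delta\le\varepsilon$. Then $\xi^{(m)}\in(g_i,g_i+\varepsilon/p]$ for an eigenvalue $g_i$ within $(h+1)/p$ of $\tau$. Each such eigenvalue accounts for at most two intervals $J$. By Lemma 4.1(a), the expected number of these eigenvalues is at most $C(h+1)$. Together with (17), this gives

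$$
\limsup_{p\to\infty}\mathbb P(p\delta\le\varepsilon)\le C/h^2+C(h+1)\sqrt\varepsilon .
$$

Let $\varepsilon\downarrow0$ and then $h\to\infty$. □

## 5. Conclusions

For the uniform distribution on strictly feasible semidefinite programs in the normal form (1), we have expressed the law of the trace-normalized solution through the Jacobian of the projector onto the semidefinite cone. The law of the rank then reduces to an order statistic built from a single GOE matrix. When $m$ is proportional to $N$, the dimension counts required by the strong second order sufficient condition and by constraint nondegeneracy hold with ample room, while the margin of strict complementarity vanishes at the rate $1/p$.

Our proofs use the rotation invariance of $L$, the linearity of the program, and the choice of the identity as primal and dual feasible point. We do not know whether the limit theorems persist for non-Gaussian constraints or have analogues for nonlinear programs. We have also determined only the order of the gap in Theorem 4.2, and we expect its limit law to be given by the $\mathrm{Sine}_1$ process.
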